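# How Long Can a Natural Gradient Path Be? A Tight $d^{\Theta(d)}$ Rate for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exponential family, idealized natural gradient descent (NGD) on the forward KL divergence travels along the mixture geodesic. Sharon and Kuhnle measured its inefficiency by the ratio $R$ of the Fisher length of this path to the Fisher–Rao distance. They found $R<1.12$ for categorical distributions and a worst case of $\Theta(\sqrt{\log d})$ for scale products.

We show that for families with $d$ binary features the worst case is $d^{\Theta(d)}$. The upper bound holds for every base measure. The lower bound already arises in fitting the $n$ biases of an Ising model with known couplings. There the Fisher–Rao diameter is at most $\pi n$, but the NGD path can have length $n^{\Omega(n)}$, which exceeds the number of configurations. Under a fixed KL cap, NGD then takes $n^{\Omega(n)}$ steps where $O(n\log^* n)$ suffice. If the couplings are trained too, every NGD path has length $O(n^{3/2}\sqrt{\log n})$, although the worst-case ratio remains $d^{\Theta(d)}$. We also show that bounded diameter does not bound $R$, answering a question of Sharon and Kuhnle.

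## 1 Introduction

Natural gradient descent measures steps in the Fisher metric (Amari 1998) and is the basis of KL trust-region methods (Schulman et al. 2015). The Boltzmann machine was one of the first learning models studied in this geometry (Amari, Kurata, and Nagaoka 1992). In an exponential family with loss $\mathrm{KL}(q\|\cdot)$, the natural gradient flow moves the expectation parameter along a straight line (Fujiwara and Amari 1995). Sharon and Kuhnle (2026) asked how wasteful this route is. They studied

$$R(p,q)=\frac{L(p,q)}{\delta_{\rm geo}(p,q)},$$

where $L$ is the Fisher length of the route and $\delta_{\rm geo}$ is the Fisher–Rao distance. In every family they solved, the waste is mild. The supremum of $R$ is $\pi/(2\sqrt2)$ for categorical distributions and $\Theta(\sqrt{\log d})$ for Gaussian covariances and other scale products.

In those families the NGD path has a closed form. In most log-linear and graphical models it does not, and one would like to know whether NGD is nearly efficient there too. We show that it can be superexponentially inefficient, and we determine the rate.

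**How large can $R$ be?** Consider families whose $d$ features take values in $\{0,1\}$.

- **(I) Upper bound.** The length $L$ and the ratio $R$ are at most $d^{O(d)}$.
- **(II) Fixed couplings.** Both bounds are attained, up to the constant in the exponent, by fitting the biases of a pairwise Ising model.
- **(III) Trained couplings.** In the full Boltzmann machine, $L$ is polynomial, but $R$ still reaches $d^{\Omega(d)}$.

The mechanism in (II) is a counter with $\Theta(n)$ digits in base $\Theta(\sqrt n)$. No configuration of $n$ spins can store that many digits, but a distribution can. We choose couplings that force the NGD path to run through every value of the counter.

**Operational meaning.** The lower bound in (II) needs no small-step limit. It holds for exact trust-region NGD with any KL radius up to $n$. A second example gives a $2^{\Omega(n)}$ bound for every KL-capped method that keeps the spin means in $[1/3,2/3]$.

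The main result is Theorem 3.3, with its matching upper bound (Theorem 3.1) and its step-count form (Theorem 3.7). Proofs are in Appendices A–E, and Appendix F discusses earlier work.

## 2 Setup and Scope

### 2.1 Finite exponential families

Let $X$ be a finite set, $\mu$ a positive distribution on $X$, and $t:X\to\mathbb R^d$ a statistic whose values affinely span $\mathbb R^d$. The family $M$ consists of the distributions

$$p_\theta(x)=\mu(x)\exp\big(\langle\theta,t(x)\rangle-\psi(\theta)\big),\qquad\theta\in\mathbb R^d.$$

Its expectation parameter is $\eta=\mathbb E_\theta t$ and its Fisher metric is $\nabla^2\psi$. We put $\Omega=\log(1/\min_x\mu(x))$. The family is *binary* if $t(X)\subseteq\{0,1\}^d$.

**Definition 2.1 (Two Ising families).** Let $X=\{0,1\}^n$.

- The *bias family* of a quadratic polynomial $\mathcal E$ has $\mu\propto e^{-\mathcal E}$ and $t(x)=x$, so $d=n$.
- The *Boltzmann machine* $\mathrm{BM}_n$ has uniform $\mu$ and features $x_ix_j$ for $i\le j$, so $d=n(n+1)/2$.

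### 2.2 Length, ratio, and steps

For $p,q\in M$, the *mixture geodesic* $(p_s)_{0\le s\le1}$ is the curve in $M$ with expectation parameter $\eta_s=(1-s)\eta(p)+s\eta(q)$. Its Fisher length is $L(p,q)$. The infimal Fisher length of a curve in $M$ from $p$ to $q$ is $\delta_{\rm geo}(p,q)$. We write $L^*(M)$ and $R^*(M)$ for the suprema of $L$ and $R$ over $p\neq q$.

**Definition 2.2 (Trust-region NGD).** Given a radius $\Delta>0$, start at $p^{(0)}=p$. The iterate $p^{(j+1)}$ minimizes $\mathrm{KL}(q\|\cdot)$ over $M$ subject to $\mathrm{KL}(p^{(j)}\|\cdot)\le\Delta$.

**Scope.** All results are worst-case statements about the forward KL loss and the exact Fisher metric. The step counts concern methods with a KL cap. They are not lower bounds on the computational complexity of fitting the model.

## 3 Inefficiency of Discrete Families

### 3.1 The upper bound ($R^*\le d^{O(d)}$)

**Theorem 3.1 (Upper bound).** Every finite exponential family has $R^*(M)<\infty$. Every binary family of dimension $d\ge2$ satisfies

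$$L^*(M)\le 2(2d)^d,\qquad R^*(M)\le 10\,(2d)^d\,(d+1)^{(d+3)/4}.$$

**Intuition.** A path can be long because it strays far from its endpoints or because it oscillates. A sign argument shows that moment matching is Lipschitz in total variation, which limits the straying. Bézout's theorem limits the number of oscillations. Neither argument involves the base measure. Full proof: Appendix B.

Some restriction on the features is needed, since $R^*$ is unbounded among two-dimensional families on four outcomes (Remark D.2).

### 3.2 Fixed couplings ($L^*=n^{\Theta(n)}$)

Short routes always exist in a binary family.

**Lemma 3.2 (Diameter).** A binary family has Fisher–Rao diameter at most $\pi d$.

*Proof.* Change the coordinates of $\theta$ one at a time. When only $\theta_i$ moves, both the squared speed and $d\eta_i/d\theta_i$ equal $\eta_i(1-\eta_i)$. That leg therefore has length at most $\int_0^1(\eta(1-\eta))^{-1/2}d\eta=\pi$. ∎

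**Theorem 3.3 (Superexponential paths).** For every large $n$ there is a quadratic polynomial on $\{0,1\}^n$, with integer coefficients of $O(n\log n)$ bits, whose bias family contains a pair $p,q$ with

$$L(p,q)\ge n^{(1/20-o(1))n},\qquad\delta_{\rm geo}(p,q)\le\pi n.$$

Consequently the worst-case values of $L^*$ and $R^*$ in dimension $d$ are $d^{\Theta(d)}$, both over bias families and over all binary families.

**Intuition.** At low temperature, $p_s$ nearly minimizes the expected energy among distributions with mean $\eta_s$. We arrange for the minimizer to be a mixture of $m$ levels, each holding a digit between $0$ and $k$. The moment constraints tie the parity of one level to the mean digit of the next. Each unit move of one level then drives the next through its whole range, so the last level changes parity $k^m$ times.

Giving each digit its own binary register would cost $m\log k$ spins and yield only $2^{\Theta(n)}$. Instead we store digit $i$ on the $i$th line of an affine plane of order $k$. Two lines share at most one point, so one extra spin per line cancels the interference. This fits $m=k^2$ digits into $O(k^2)$ spins. Full proof: Appendix C.

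Sharon and Kuhnle proved that bounded diameter and bounded skewness together bound $R^*$ independently of dimension. They asked whether diameter alone decides the matter. It does not.

**Corollary 3.4 (Diameter does not control $R$).** There are binary families of dimension $d$ with diameter at most $2\pi$ and $R^*=d^{\Omega(d)}$.

*Proof.* To the family of Theorem 3.3, with metric $g$, add an outcome $*$ on which the old features vanish. Add its indicator as a new feature. The members are now $\cos^2\vartheta\,\delta_*+\sin^2\vartheta\,p_\theta$ for $0<\vartheta<\pi/2$, and the metric is $4\,d\vartheta^2+\sin^2\vartheta\,g$. Routes that pass near $\vartheta=0$ show that the diameter is at most $2\pi$. A mixture geodesic with both endpoints at $\vartheta=\pi/4$ stays there, and its length is the old length divided by $\sqrt2$. ∎

### 3.3 Trained couplings (polynomial length, $R^*=d^{\Theta(d)}$)

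**Theorem 3.5 (Length and the base measure).** Every binary family with $d\ge2$ has $L^*(M)=O(\sqrt{\Omega\,d\log d})$. In particular,

$$L^*(\mathrm{BM}_n)=O\big(n^{3/2}\sqrt{\log n}\big).$$

Long paths therefore require strong couplings. The pair in Theorem 3.3 has $L\ge\sqrt\Omega/n^{O(1)}$, so the exponent of $\Omega$ is sharp. That pair also lies in $\mathrm{BM}_n$. Letting NGD change the couplings, although they start at their target values, shortens its path from superexponential to polynomial.

The ratio does not improve in the same way.

**Theorem 3.6 (Boltzmann machine rate).** $R^*(\mathrm{BM}_n)=n^{\Theta(n^2)}=d^{\Theta(d)}$.

**Intuition.** Let $p$ and $q$ put mass $\varepsilon$ on two different rare configurations and nearly agree otherwise. They can be at distance $O(\sqrt\varepsilon)$. Their averaged moments may nevertheless allow mass of order $K\varepsilon$ on a third configuration. The midpoint of the NGD path maximizes entropy, so it gives at least that much mass to rare configurations. This yields $R\gtrsim\sqrt K$, and we construct $K=n^{\Omega(n^2)}$. Proofs of both theorems: Appendix D.

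### 3.4 Operational meaning: steps under a fixed KL cap

Sharon and Kuhnle turn $R$ into a step count in the limit of vanishing step size. For our examples the cost is present at a fixed KL radius.

**Theorem 3.7 (Step count).** Let $p,q$ be the pair constructed for Theorem 3.3, and let $0<\Delta\le n$. Trust-region NGD needs $n^{(1/20-o(1))n}$ steps to reach loss at most $n$. If $\Delta\ge1$, some sequence of $O(n\log^*n)$ steps obeying the same cap leads from $p$ exactly to $q$.

The short sequence is an oracle route, since it uses the parameters of $q$. The next bound is smaller but does not require exact steps.

**Proposition 3.8 (Inexact steps).** Let $n=6m$, and let $w\in\mathbb Z^n$ list each of $1,2,4,\dots,2^{m-1}$ six times. In the bias family of $\mathcal E(x)=n\langle w,x\rangle^2$, consider any sequence from $\eta=0.4\cdot\mathbf 1$ to $\eta=0.6\cdot\mathbf 1$ that stays in $[1/3,2/3]^n$. If consecutive terms have KL divergence at most $n$, in either order, then the sequence has at least $(2^m-1)/3$ steps.

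Proofs of both statements: Appendix E.

## 4 Summary

For binary features, the worst-case length and inefficiency of NGD are $d^{\Theta(d)}$, and pairwise Ising models attain both. With fixed couplings, the excess appears as a superexponential number of trust-region steps. With trained couplings all paths have polynomial length, so very large ratios occur only between very close endpoints.

Two questions remain open. One is the constant in the exponent, where our bounds do not meet. The other is whether long paths occur for random couplings.

## Appendix A. Standing facts

Write $H$ for Shannon entropy and $h(r,r')=\|\sqrt r-\sqrt{r'}\|_2$ for Hellinger distance. Let $A$ be the matrix with columns $A_x=(1,t(x))$. Facts (F1)–(F3) are standard; see Amari (2016).

**(F1) Moment matching.** The map $\theta\mapsto\eta$ is a diffeomorphism onto the interior of $\operatorname{conv}t(X)$. Suppose the mean of a distribution $r$ lies in this interior, and let $\Pi r\in M$ have the same mean. Then

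$$\mathrm{KL}(r\|p)=\mathrm{KL}(r\|\Pi r)+\mathrm{KL}(\Pi r\|p)\qquad(p\in M).$$

Thus $\Pi r$ minimizes $\mathrm{KL}(\cdot\|\mu)$ at its mean. The minimum $\psi^*(\eta)\in[0,\Omega]$ is convex in $\eta$, and $\nabla\psi^*=\theta$.

**(F2) Square roots.** The Fisher length of a curve is twice the Euclidean length of its coordinatewise square root. Hence $\delta_{\rm geo}\ge2h$. Also $h^2\le\|r-r'\|_1$ and $h^2\le\mathrm{KL}\le\chi^2$. For every event $E$, we have $h\ge|\sqrt{r(E)}-\sqrt{r'(E)}|$.

**(F3) Along a mixture geodesic.** Put $f(s)=\psi^*(\eta_s)$. The squared Fisher speed is $f''$. For $s<s'$,

$$\mathrm{KL}(p_s\|p_{s'})=\int_s^{s'}(u-s)f''(u)\,du,\qquad\mathrm{KL}(p_{s'}\|p_s)=\int_s^{s'}(s'-u)f''(u)\,du.$$

So whenever $[a,b]\subseteq[s,s']$, both divergences are at least

$$\int_a^b\min(u-a,b-u)f''(u)\,du=f(a)-2f\big(\tfrac{a+b}2\big)+f(b).$$

**(F4) Counting solutions.** Call a solution of a square system *regular* if the Jacobian there is nonsingular. A system of $d$ polynomials of degree at most $d$ in $d$ variables has at most $d^d$ regular solutions (Bézout). A system of $d$ linear combinations of the same $K$ functions $e^{\langle a_j,\theta\rangle}$ has at most $2^{K(K-1)/2}(d+1)^K$ regular solutions in $\mathbb R^d$ (Khovanskii 1991).

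**(F5) Exact steps.** Each trust-region iterate lies on the mixture geodesic from the previous iterate to $q$ (Sharon and Kuhnle 2026, Lemma F.1).

## Appendix B. The upper bound

Merging outcomes with equal statistics does not change the geometry. We may therefore assume $|X|\le2^d$ for binary families. Define

$$\kappa=\max_{B,\,x}\|A_B^{-1}A_x\|_1\ge1,$$

where $B$ ranges over column bases of $A$. For binary families, Cramer's rule and Hadamard's inequality give $\kappa\le(d+1)^{(d+3)/2}$.

**Lemma B.1 (Total variation).** For positive distributions $r,r'$, we have $\|\Pi r-\Pi r'\|_1\le\kappa\|r-r'\|_1$.

*Proof.* Put $u=\Pi r-\Pi r'$, so that $Au=A(r-r')$. The vector $u$ has the same signs as $\log\Pi r-\log\Pi r'$, which equals $A^\top y$ for some $y$.

Let $\mathcal P$ be the polyhedron of vectors $v$ such that $Av=Au$ and each $v_x$ is zero or has the sign of $u_x$. On $\mathcal P$,

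$$\sum_x|v_x|\,|(A^\top y)_x|=\langle y,Au\rangle.$$

Hence $\mathcal P$ is bounded, and $u$ is a convex combination of its vertices. A vertex is supported on independent columns, so it equals $A_B^{-1}A(r-r')$ for some basis $B$. Its norm is at most $\kappa\|r-r'\|_1$. ∎

**Lemma B.2 (Straying).** For $p\in M$ and a positive distribution $r$, we have $h(\Pi r,p)\le5\sqrt\kappa\,h(r,p)$.

*Proof.* Write $h=h(r,p)$ and $u=\sqrt{r/p}$, so that $h^2=\mathbb E_p(u-1)^2$. Define

$$\alpha=\mathbb E_p(u^2-4)_+,\qquad\tilde r=\min(r,4p)+\alpha p.$$

Then $\tilde r$ is a positive distribution. The identity $\frac43(u-1)^2-(u^2-4)=\frac13(u-4)^2$ gives $\|r-\tilde r\|_1\le2\alpha\le\frac83h^2$. By Lemma B.1 and (F2),

$$h(\Pi r,\Pi\tilde r)^2\le\tfrac83\kappa h^2.$$

Since $|\min(u^2,4)-1|\le3|u-1|$, facts (F1) and (F2) also give

$$h(\Pi\tilde r,p)^2\le\mathrm{KL}(\tilde r\|p)\le\operatorname{Var}_p\big(\min(u^2,4)\big)\le9h^2.$$

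The triangle inequality finishes the proof, because $3+\sqrt{8\kappa/3}\le5\sqrt\kappa$. ∎

Let $N=d^d$ for a binary family. Otherwise let $N$ be Khovanskii's bound with $K=|X|$.

**Lemma B.3 (Oscillation).** We have $L(p,q)\le2|X|N\min\{1,\ 2\max_sh(p_s,p)\}$.

*Proof.* Fix $x$, and let $c$ be a regular value of $s\mapsto p_s(x)$. The line through $\eta(p)$ and $\eta(q)$ is given by $d-1$ independent affine equations in $\eta(\theta)$. Adjoin the equation $p_\theta(x)=c$. Each $s$ with $p_s(x)=c$ gives a regular solution of this system.

After multiplication by $e^{\psi(\theta)}$, each equation is a linear combination of the functions $e^{\langle\theta,t(x')\rangle}$. For binary features it is a polynomial of degree at most $d$ in the variables $e^{\theta_i}$. By (F4), the value $c$ is taken at most $N$ times.

Almost every value is regular. So the total variation of $s\mapsto\sqrt{p_s(x)}$ is at most $N$ times the length of its range. That length is at most $\min\{1,2\max_sh(p_s,p)\}$. Sum over $x$ and use (F2). ∎

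**Proof of Theorem 3.1.** We have $p_s=\Pi r_s$ for $r_s=(1-s)p+sq$, and $h(r_s,p)\le h(q,p)$. Lemmas B.2 and B.3 give

$$L(p,q)\le20|X|N\sqrt\kappa\,h(p,q)\le10|X|N\sqrt\kappa\,\delta_{\rm geo}(p,q).$$

Lemma B.3 also gives $L\le2|X|N$. For binary families, substitute the bounds on $|X|$, $N$ and $\kappa$. ∎

## Appendix C. The counter

### C.1 Quadratic constraints

A *ground set* is the zero set of a quadratic polynomial $P$ that is nonnegative on the cube. We call $P$ its *penalty* and scale it so that its nonzero values are at least $1$. We use three rules.

**(G1) Restriction.** If $G$ is a ground set and a quadratic $Q$ is nonnegative on $G$, then $G\cap\{Q=0\}$ is a ground set. A penalty is a multiple of $Q+(1+\max|Q|)P$.

**(G2) Products.** If affine functions $f_1,f_2$ take values in $\{0,1\}$ on $G$, we may append a spin $x'$ constrained to equal $f_1f_2$. Apply (G1) on $G\times\{0,1\}$ to the polynomial $f_1f_2-2x'(f_1+f_2)+3x'$ of Rosenberg (1975). By summing such polynomials we may append many spins in one round.

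**(G3) Switching.** If an affine map $y$ sends $G$ into $\{0,1\}^D$, then

$$\{(x,\sigma,\sigma y(x)):x\in G,\ \sigma\in\{0,1\}\}$$

is a ground set. This follows from (G2).

### C.2 Digits on an affine plane

Let $k\ge3$ be prime and put $m=k^2$. Identify $\mathbb F_k^2$ with $\{1,\dots,k\}^2$, and let $\ell_1,\dots,\ell_m$ be its non-vertical lines. Each line has one point in each column, each point lies on $k$ lines, and two lines share at most one point.

A *register* has a spin $\phi_\tau$ for each point $\tau$ and a spin $\xi_i$ for each line. Its *charges* are the linear forms

$$w_i=\sum_{\tau\in\ell_i}\phi_\tau-\xi_i.$$

We use two kinds of register states.

- For a point $\tau$, the state $b_\tau$ has $\phi=e_\tau$ and $\xi_i=\mathbf 1[\tau\in\ell_i]$. Its charges vanish. The $b_\tau$ span the subspace $\{w=0\}$.
- For $1\le i\le m$ and $0\le j\le k$, let $T=\{\tau\in\ell_i:\tau_1\le j\}$. The state $y_{ij}$ has $\phi=\mathbf 1_T$, $\xi_i=0$, and $\xi_{i'}=|T\cap\ell_{i'}|\in\{0,1\}$ for $i'\ne i$. Thus $w(y_{ij})=je_i$.

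A *word* $(\lambda,o,\phi,\xi)\in\{0,1\}^{4m}$ consists of $m$ label spins, $m$ parity spins and a register. Write $\bar j\in\{0,1\}$ for the parity of $j$. Let $Y$ consist of the following words:

- *digits* $c_{ij}=(e_i,\ \bar j e_i,\ y_{ij})$ for $1\le i\le m$ and $0\le j\le k$;
- *gears* $g_i=(0,e_i,y_{i+1,k})$ for $i<m$, and $g_m=(0,e_m,0)$;
- *neutral words* $(0,0,b_\tau)$ and $0$.

**Lemma C.1 (Realization).** There is a ground set $G$ on $6m+k+2$ spins and an affine map sending $G$ onto $Y$. The set $G$ has $(3m+1)(k+1)$ elements, and no spin is constant on it.

*Proof.* Take spins $u_1,\dots,u_m$, one further spin $u_y$ for each of the $2m+1$ gear or neutral words $y$, and spins $v_0,\dots,v_k$. Impose $(\sum u-1)^2+(\sum v-1)^2=0$. By (G2), append

$$o'_i=u_i\sum_{j\text{ odd}}v_j,\qquad\phi'_\tau=\Big(\sum_{i:\,\tau\in\ell_i}u_i\Big)\Big(\sum_{j\ge\tau_1}v_j\Big).$$

Append spins $\xi'_1,\dots,\xi'_m$ and impose $\sum_iu_i\xi'_i=0$. Let $w'$ be the charges of $(\phi',\xi')$, and consider the quadratic

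$$\sum_i(w'_i)^2-\Big(\sum_\tau\phi'_\tau\Big)^2.$$

If $u_i=v_j=1$, it equals $\sum_{i'\ne i}(w'_{i'})^2$, which vanishes exactly when $(\phi',\xi')=y_{ij}$. If some $u_y=1$, then $\phi'=0$ and the quadratic equals $\sum_i\xi'_i$. It is nonnegative in both cases, so (G1) lets us set it to zero.

This defines $G$, with one element for each choice of $(u,v)$. Each spin takes both values, since every point lies on a line and every line meets another. The affine map is $(u_1,\dots,u_m,o',\phi',\xi')+\sum_yu_y\,y$. ∎

Apply (G3) to obtain a ground set $F$ on $10m+k+3$ spins. From now on $\lambda,o,\phi,\xi,w$ refer to the last $4m$ of these spins. On $F$ they form a word of $Y$. The construction used a bounded number of rounds, so $F$ has a penalty $P$ with integer coefficients of size $k^{O(1)}$.

Given $n$, take the largest prime $k$ with $10k^2+k+3\le n$, and leave the spare spins unconstrained. The prime number theorem gives $k^m=n^{(1/20-o(1))n}$.

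### C.3 A straight line of means

Let $\operatorname{saw}(z)$ be the distance from $z$ to the nearest even integer. For $s\in[0,1]$ define

$$z_1=ks,\qquad z_{i+1}=k\operatorname{saw}(z_i).$$

Since $\operatorname{saw}(k\operatorname{saw}z)=\operatorname{saw}(kz)$, we have

$$\operatorname{saw}(z_m)=\operatorname{saw}(k^ms).\tag{1}$$

Choose integers $j_i\in[0,k-1]$ with $z_i\in[j_i,j_i+1]$. Put $\rho_0=1/(4k^3)$ and define a distribution $r_s$ on $Y$ as follows.

1. Split mass $\rho_0$ between $c_{i,j_i}$ and $c_{i,j_i+1}$ so that the mean digit is $z_i$. The odd digit receives mass $\rho_0\operatorname{saw}(z_i)$.
2. Give $g_i$ mass $\rho_0(1-\operatorname{saw}(z_i))$.
3. These words contribute at most $2k\rho_0$ to $\mathbb E\phi_\tau$. Give $(0,0,b_\tau)$ the mass that makes $\mathbb E\phi_\tau=2k\rho_0$.
4. The mass used so far is at most $2m\rho_0+2km\rho_0\le1$. Give the rest to the zero word.

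The resulting means are

$$\mathbb E\lambda_i=\mathbb Eo_i=\rho_0,\qquad\mathbb E\phi_\tau=2k\rho_0,\qquad\mathbb Ew_1=k\rho_0s,\qquad\mathbb Ew_i=k\rho_0\quad(i\ge2).$$

The forms $\lambda,o,\phi,w$ are linear coordinates on words, so the mean of $r_s$ is affine in $s$. Each spin has mean in $[\rho_0,1/2]$.

We lift $r_s$ to a distribution $\tilde r_s$ on $F$. Fix one preimage in $G$ of each word, and draw an element of $G$ uniformly. If it is the chosen preimage of $y$, set $\sigma=1$ with probability $r_s(y)$. In all other cases set $\sigma=0$. Let the spare spins be fair coins.

Under $\tilde r_s$ the law on $G$ does not depend on $s$, and $\mathbb E\sigma=1/|G|$. The mean word is that of $r_s$ divided by $|G|$. Hence the mean $\eta_s$ of $\tilde r_s$ is affine in $s$ and lies in $[\rho,1-\rho]^n$, where

$$\rho=\rho_0/|G|=\Theta(k^{-6}).$$

### C.4 The energy

Put

$$a_i=k^{2(m-i)},\qquad Q=7k^{2m}P+\sum_{i=1}^ma_iw_i(w_i-k),\qquad\beta=16n/\rho,\qquad\mathcal E=\beta Q.$$

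The quadratic $\mathcal E$ has integer coefficients of size at most $k^{2m}n^{O(1)}$. The same bound holds for $\Omega$.

Let $p_s$ be the member of its bias family with mean $\eta_s$. This is the mixture geodesic from $p=p_0$ to $q=p_1$. We call $s_\nu=\nu/k^m$, for $\nu=0,\dots,k^m$, the *checkpoints*. By (1), at $s_\nu$ the number $z_m$ is an integer with the parity of $\nu$.

**Lemma C.2 (Certificate).** For each checkpoint $s$ there is a function $\tilde S\ge0$ on the cube such that:

1. $\tilde S-Q$ is affine;
2. $\tilde S=0$ on the support of $\tilde r_s$;
3. $\tilde S\ge1$ outside $F$, and also wherever the word is $c_{mj}$ with $j\ne z_m$.

*Proof.* We choose the coefficients of

$$S=\sum_i\big[a_iw_i(w_i-k)+\alpha_iw_i+\gamma_io_i+\zeta_i\lambda_i\big].$$

This function vanishes on neutral words. It vanishes on gears once we set $\gamma_m=0$ and $\gamma_i=-k\alpha_{i+1}$ for $i<m$. On digits,

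$$S(c_{ij})=a_ij(j-k)+\alpha_ij+\gamma_i\bar j+\zeta_i.$$

We choose $\alpha_i$ and $\zeta_i$ from $i=m$ downward, maintaining $|\alpha_i|\le ka_i$.

*Last level.* Take $\alpha_m=k-2z_m$ and $\zeta_m=z_m^2$. Then $S(c_{mj})=(j-z_m)^2$ and $|\alpha_m|\le k$.

*Earlier levels.* By induction, $|\gamma_i|\le k^2a_{i+1}=a_i$. Put $\epsilon=(-1)^{j_i}$ and $l=j-j_i$, so that $\bar j=\overline{j_i}+\epsilon\bar l$. Take

$$\alpha_i=a_i(k-1-2j_i)-\epsilon\gamma_i,$$

which satisfies $|\alpha_i|\le ka_i$. Choose $\zeta_i$ so that $S(c_{i,j_i})=0$. Expanding gives

$$S(c_{ij})=a_i\,l(l-1)+\epsilon\gamma_i(\bar l-l).$$

Every integer $l$ satisfies $|\bar l-l|\le l(l-1)$. Hence $S(c_{ij})\ge0$, with equality for $j\in\{j_i,j_i+1\}$.

*Outside $F$.* We have $0\le\zeta_i=S(c_{i0})\le2k^2a_i$, and $-1\le w_i\le k$ on the whole cube. Therefore $|S|\le5k^2\sum_ia_i\le6k^{2m}$. The function $\tilde S=S+7k^{2m}P$ has all the stated properties. ∎

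**Proof of Theorem 3.3.** By (F1), $p_s$ minimizes $\beta\,\mathbb E_rQ-H(r)$ among distributions $r$ with mean $\eta_s$. Affine functions have the same expectation under all such $r$. Comparing $p_s$ with $\tilde r_s$ at a checkpoint therefore gives

$$\mathbb E_{p_s}\tilde S\le H(p_s)/\beta\le\rho/16.$$

Let $E$ be the event $\lambda_m=o_m=1$.

- If $\nu$ is even, then $\tilde S\ge1$ on $E$. So $p_{s_\nu}(E)\le\rho/16$.
- If $\nu$ is odd, then $\tilde S\ge1$ on $\{\lambda_m=1\}\setminus E$. Since $\mathbb E\lambda_m=\rho$, we get $p_{s_\nu}(E)\ge15\rho/16$.

By (F2), the arc between consecutive checkpoints has length at least $\frac12(\sqrt{15}-1)\sqrt\rho\ge\sqrt\rho$. Thus

$$L(p,q)\ge k^m\sqrt\rho=n^{(1/20-o(1))n}.$$

Lemma 3.2 bounds the distance, and Theorem 3.1 gives the matching upper bounds. ∎

## Appendix D. Trained couplings

### D.1 The length bound

**Proof of Theorem 3.5.** By (F1) and (F3), $\int_0^1\min(s,1-s)f''(s)\,ds\le2\Omega$. For $0<\varepsilon<1/2$, Cauchy–Schwarz gives

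$$\int_\varepsilon^{1-\varepsilon}\sqrt{f''(s)}\,ds\le2\sqrt{\Omega\log(1/\varepsilon)}.$$

Lemma B.1 gives $h(p_s,p)^2\le2\kappa s$. By Lemma B.3, the arc over $[0,\varepsilon]$ has length at most $4|X|N\sqrt{2\kappa\varepsilon}$. The same holds at the other end. For $\varepsilon=d^{-Cd}$ with a large absolute constant $C$, both end arcs have length at most $1$. Finally, $\mathrm{BM}_n$ has $\Omega=n\log2$. ∎

### D.2 Amplification of rare outcomes

**Lemma D.1 (Amplification).** Let $\mu$ be uniform, let $\emptyset\ne Z\subset X$, and let $a,b,c\notin Z$ be distinct. Suppose that:

1. there are nonnegative functions $f_a,f_b$ on $X$, affine in $t$, with zero sets $Z\cup\{a\}$ and $Z\cup\{b\}$;
2. $A_a+A_b-KA_c\in\operatorname{span}\{A_x:x\in Z\}$ for some $K>0$.

Then $R^*(M)\ge\sqrt{K/3}-1$.

*Proof.* Scale so that $f_b(a)=f_a(b)=1$, and let $p_{u,v}\propto\exp(-uf_b-vf_a)$. For small $\varepsilon$, define $u_0$ by $e^{-u_0}=\varepsilon|Z|$. Take $p=p_{u_0,T}$ and $q=p_{T,u_0}$ with $T$ large. As $T\to\infty$, these tend to $(\upsilon+\varepsilon\delta_a)/(1+\varepsilon)$ and $(\upsilon+\varepsilon\delta_b)/(1+\varepsilon)$, where $\upsilon$ is uniform on $Z$.

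*Distance.* Join $p$ to $p_{T,T}$ by increasing $u$. The speed is at most $(\mathbb Ef_b^2)^{1/2}$. This is at most $(e^{-u}/|Z|)^{1/2}$ plus a term exponentially small in $T$. So the leg has length at most $2\sqrt\varepsilon$ plus an error that vanishes as $T\to\infty$. The leg from $p_{T,T}$ to $q$ is symmetric.

Choose $T=T(\varepsilon)$ so large that these errors, and the errors in the two limits above, are $o(\varepsilon)$. Then $\delta_{\rm geo}(p,q)\le(4+o(1))\sqrt\varepsilon$.

*Length.* By hypothesis 2, $\ker A$ contains $\chi=K\delta_c-\delta_a-\delta_b+\zeta$ for some $\zeta$ supported on $Z$. For small $\varepsilon$, the vector $r=\frac12(p+q)+\frac\varepsilon3\chi$ is a distribution with the same mean as $p_{1/2}$. By (F1),

$$H(p_{1/2})\ge H(r)\ge\log|Z|+(K/3-o(1))\,\varepsilon\log(1/\varepsilon).$$

Put $\alpha=p_{1/2}(X\setminus Z)$. Then also $H(p_{1/2})\le\log|Z|+\alpha\log(e|X|/\alpha)$. Hence $\alpha\ge(K/3-o(1))\varepsilon$.

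Both endpoints give $X\setminus Z$ mass $(1+o(1))\varepsilon$. By (F2), $L(p,q)\ge4(\sqrt{K/3}-1-o(1))\sqrt\varepsilon$. Let $\varepsilon\to0$. ∎

**Remark D.2.** The lemma applies to four outcomes with statistics $(0,0)$, $(K,0)$, $(0,K)$ and $(1,1)$, with $Z$ the first outcome. So $R^*$ has no bound in terms of $d$ and $|X|$ alone.

### D.3 Proof of Theorem 3.6

The upper bound is Theorem 3.1. For the lower bound we verify Lemma D.1 with $K=k^{m(m-1)}$ on $O(m)$ spins, where $k$ is prime and $m=k^2$. Pinning spare spins to zero by (G1) and taking $k=\Theta(\sqrt n)$ then gives $K=n^{\Omega(n^2)}$. Write $\hat v=(1,v)$.

*Step 1: one large factor.* In the coordinates $(o,\phi,\xi)$ of Appendix C, let

$$V_0=\{0\}\cup\{(0,b_\tau)\}_\tau\cup\{(e_i,y_{i1}),(e_i,y_{i+1,k})\}_{i<m},\qquad v^+=(0,y_{11}),\qquad v^-=(0,y_{m1}).$$

The vector $y_{i+1,k}-ky_{i+1,1}$ has zero charge. So modulo $\operatorname{span}V_0$ we have $(0,y_{i1})\equiv k(0,y_{i+1,1})$, and therefore $v^+\equiv Wv^-$ with $W=k^{m-1}$. The linear form $\omega=\sum_ik^{m-i}(w_i-o_i)$ is $0$ on $V_0$, $1$ at $v^-$, and $W$ at $v^+$.

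Append a coordinate $\iota$, equal to $0$ on these vectors. Let $V_1$ consist of the copies of $v^\pm$ with $\iota=1$, and put $V=V_0\cup V_1\cup\{v^\pm\}$. Since $0\in V_0$,

$$\hat v^+-W\hat v^-\in\operatorname{span}\hat V_0,\qquad\hat v^+-\hat v^-\in\operatorname{span}\hat V_1.\tag{2}$$

*Step 2: using the factor $m$ times.* Take distinct unit vectors $e_j$ $(1\le j\le2m)$, $e'_j$ $(1\le j<2m)$, $e_a$ and $e_b$. Let $U$ consist of

$$u_j=e_j,\qquad u'_j=e_j+e'_j,\qquad u''_j=e_{j+1}+e'_j,$$

$$u_a=e_1+e_a,\qquad u_b=e_1+e_b,\qquad u_*=e_1+e_a+e_b.$$

These vectors satisfy

$$\hat u_j-\hat u_{j+1}=\hat u'_j-\hat u''_j,\qquad\hat u_a+\hat u_b=\hat u_1+\hat u_*.\tag{3}$$

Put $v_j=v^-$ for odd $j$ and $v_j=v^+$ for even $j$, including $j=0$. Define $\mathcal B\subset U\times V$ by

$$\mathcal B=\bigcup_{j\text{ odd}}\{u_j\}\times V_0\ \cup\bigcup_{j\text{ even}}\{u_j\}\times V_1\ \cup\bigcup_{1\le j<2m}\{u'_j,u''_j\}\times\{v_j\}\ \cup\ \{(u_*,v^+)\}.$$

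Identify $(u,v)$ with $\hat u\otimes\hat v$, and work modulo $\operatorname{span}\mathcal B$. For odd $j$, relations (2) and (3) give

$$(u_j,v^+)\equiv W(u_j,v^-)\equiv W(u_{j+1},v^-)\equiv W(u_{j+1},v^+).$$

For even $j<2m$ they give $(u_j,v^+)\equiv(u_{j+1},v^+)$. With $a=(u_a,v^+)$, $b=(u_b,v^+)$ and $c=(u_{2m},v^+)$, we obtain

$$a+b\equiv(u_1,v^+)\equiv W^mc.\tag{4}$$

*Step 3: exposing $a$ and $b$.* Let $\pi_j(v)$ be the Hamming distance from $v$ to $v_j$, which is affine in $v$. Put

$$C_j=W^{-(j+1)/2}\,\omega\quad(j\text{ odd}),\qquad C_j=W^{-j/2}(1-\iota)\quad(j\text{ even}).$$

On $V$ we have $0\le C_j\le1$. Also $C_j(v_j)=C_{j+1}(v_j)$ and $C_1(v^+)=1$. Define $C(u,v)$, linear in $u$, by

$$C(e_j,\cdot)=C_j,\qquad C(e'_j,\cdot)=2\pi_j-C_j,\qquad C(e_a,\cdot)=\pi_0-C_1,\qquad C(e_b,\cdot)=\pi_0.$$

Its values at $u'_j,u''_j,u_a,u_b,u_*$ are, in order,

$$2\pi_j,\qquad2\pi_j+C_{j+1}-C_j,\qquad\pi_0,\qquad\pi_0+C_1,\qquad2\pi_0.$$

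Thus $C\ge0$ on $U\times V$, with zero set $\mathcal B\cup\{a\}$. Exchanging $e_a$ and $e_b$ gives such a function with zero set $\mathcal B\cup\{b\}$.

*Step 4: spins.* The unit vectors of $\{0,1\}^U$ form a ground set that maps linearly onto $U$. Apply (G3), and write $[u,\sigma]$ for the resulting states. Do the same for $V$. The product $F$ of these two ground sets is a ground set on $O(m)$ spins.

Identify $(u,v)$ with $([u,1],[v,1])\in F$. Let $Z$ consist of $\mathcal B$ and all states $([u,\sigma],[v,\sigma'])$ with $\sigma\sigma'=0$.

The function $\sigma\sigma'C(u,v)$ is bilinear in the spins $\sigma\hat u$ and $\sigma'\hat v$. By (G1), $Z\cup\{a\}$ is a ground set, and likewise $Z\cup\{b\}$. This is hypothesis 1 of Lemma D.1.

For hypothesis 2, write (4) as a relation $\sum\gamma_{uv}\,\hat u\otimes\hat v=0$. Consider the signed measure

$$\sum_{u,v}\gamma_{uv}\,(\delta_{[u,1]}-\delta_{[u,0]})\otimes(\delta_{[v,1]}-\delta_{[v,0]}).$$

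It annihilates every function of a single block. On a product of one spin from each block, its value is zero or an entry of $\sum\gamma_{uv}\hat u\otimes\hat v=0$. So it lies in $\ker A$. Outside $Z$ it equals $\delta_a+\delta_b-W^m\delta_c$, as required. ∎

## Appendix E. Step counts

**Proof of Theorem 3.7.**

*NGD.* We use the notation of Appendix C. Under $r_s$, conditioned on level $i$, the digit $J_i$ has mean $z_i$ and variance $\operatorname{saw}(z_i)(1-\operatorname{saw}(z_i))$. For $i<m$ this gives

$$a_i\,\mathbb E[J_i(J_i-k)]=a_iz_i(z_i-k)-a_{i+1}z_{i+1}(z_{i+1}-k).$$

At a checkpoint, $J_m=z_m$ is constant. The sum over levels telescopes to

$$Q_\nu:=\mathbb E_{\tilde r_{s_\nu}}Q=\rho\,a_1z_1(z_1-k)=\rho\,\nu(\nu-k^m).$$

Up to an additive constant, $f(s)=\beta\,\mathbb E_{p_s}Q-H(p_s)$. Lemma C.2 and (F1) give $\beta Q_\nu-n\le f(s_\nu)\le\beta Q_\nu$. Hence

$$f(s_{\nu-1})-2f(s_\nu)+f(s_{\nu+1})\ge2\beta\rho-2n=30n.$$

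By (F5), the iterates advance along the mixture geodesic. By (F3), the closed interval covered by one step contains at most two checkpoints. The same holds for the interval that remains once the loss is at most $n$. There are $k^m+1$ checkpoints, so at least $(k^m-1)/2$ steps are needed.

*The short route.* The convex function $\psi^*$ takes values in $[0,\Omega]$, and both endpoint means lie in $[\rho,1-\rho]^n$. So every endpoint bias satisfies $|\theta_i|\le\Omega/\rho=n^{O(n)}$.

Change the biases one at a time. Changing $\theta_i$ shifts the log-odds of $x_i$ by the same amount, and by symmetry we may suppose that they increase. A step from log-odds $u$ to $u'$ has KL divergence

$$\int_u^{u'}\big(\varsigma(v)-\varsigma(u)\big)\,dv,$$

where $\varsigma$ is the logistic function. This is at most $\log2$ if $u'\le0$, and at most $(u'-u)e^{-u}$ if $u\ge0$. One step therefore covers the negative range, after which the steps $u\mapsto u+e^u$ are allowed. Each bias needs $O(\log^*n)$ steps. ∎

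**Proof of Proposition 3.8.** We first round any $\eta\in[1/3,2/3]^n$ to a random $x\in\{0,1\}^n$ with $\mathbb Ex=\eta$ and $|\langle w,x-\eta\rangle|\le1$.

Process the groups of six spins in order of decreasing weight. Suppose the error accumulated through weight $2^i$ is $2^ie$, where $|e|\le1$ and $\mathbb Ee=0$. Initially $e=0$. Give the next six spins conditional means $\eta_l-e/3\in[0,1]$.

Sample these spins so that their sum is within $1$ of its conditional mean. To do so, lay intervals of these six lengths end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. The new error is $2^{i-1}e'$, where $|e'|\le1$ and $\mathbb Ee'=0$. Each spin has unconditional mean $\eta_l$, so the rounding has the required properties.

Up to an additive constant, $\psi^*(\eta)$ is the minimum of $n\,\mathbb E_r\langle w,x\rangle^2-H(r)$ over $r$ with mean $\eta$. Jensen's inequality and the rounding show that, on the box,

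$$\big|\psi^*(\eta)-n\langle w,\eta\rangle^2\big|\le n.$$

By (F3), two models in the box have KL divergence at least $\frac n2\langle w,\eta-\eta'\rangle^2-4n$, in either order. One step therefore changes $\langle w,\eta\rangle$ by at most $\sqrt{10}$. The required total change is $1.2(2^m-1)$, and $1.2/\sqrt{10}>1/3$. ∎

## Appendix F. Related Work

**Length against distance.** The closest work is Sharon and Kuhnle (2026), who posed the problem of determining $R^*$ for statistical families. Nesterov and Todd (2002) studied length-to-distance ratios in Hessian metrics. Nesterov and Nemirovski (2008) proved an $O(\nu^{1/4})$ comparison for primal central paths of $\nu$-self-concordant barriers on bounded sets. These barrier results do not apply to finite families, whose skewness is unbounded near the boundary. The Cauchy–Schwarz step in Theorem 3.5 is a known device, and related arguments appear in Nesterov and Nemirovski (2008) and in Štefankovič, Vempala, and Vigoda (2009).

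**Long optimization paths.** In the zero-temperature limit, the mixture geodesic follows a parametric linear program. Exponentially long paths in linear programming go back to Klee and Minty (1972) and Murty (1980). They have analogues for the Lasso (Mairal and Yu 2012) and for central paths (Allamigeon et al. 2018). Our counter belongs to this tradition and resembles the deformed products of polygons of Amenta and Ziegler (1999). Iterated sawtooth maps and their telescoping approximation of a parabola are used by Telgarsky (2016) and Yarotsky (2017), respectively. Theorem 3.3 realizes such a counter with binary features and a pairwise energy, at the largest rate that binary features permit.

**Large numbers from binary data.** Håstad (1994) and Alon and Vũ (1997) showed that binary linear systems of size $n$ can force numbers of size $n^{\Theta(n)}$. Step 1 of Appendix D.3 is an instance of their phenomenon and could also be derived from their results. Podolskii (2009) proved corresponding weight bounds for polynomial threshold functions.

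**Stability and counting.** Straszak and Vishnoi (2019) bound the sensitivity of maximum-entropy distributions in terms of facet complexity, and use the Alon–Vũ construction for a bit-complexity lower bound. Lemma B.1 is a proximity argument in the style of Hoffman (1952). Bounding the geometry of an optimization path by Bézout's theorem follows Dedieu, Malajovich, and Shub (2005).

## References

- Allamigeon, X.; Benchimol, P.; Gaubert, S.; and Joswig, M. 2018. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2.
- Alon, N.; and Vũ, V. H. 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79.
- Amari, S. 1998. Natural gradient works efficiently in learning. *Neural Computation* 10.
- Amari, S. 2016. *Information Geometry and Its Applications.* Springer.
- Amari, S.; Kurata, K.; and Nagaoka, H. 1992. Information geometry of Boltzmann machines. *IEEE Trans. Neural Networks* 3.
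- Amenta, N.; and Ziegler, G. M. 1999. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223.
- Dedieu, J.-P.; Malajovich, G.; and Shub, M. 2005. On the curvature of the central path of linear programming theory. *Found. Comput. Math.* 5.
- Fujiwara, A.; and Amari, S. 1995. Gradient systems in view of information geometry. *Physica D* 80.
- Håstad, J. 1994. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7.
- Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Khovanskii, A. G. 1991. *Fewnomials.* American Mathematical Society.
- Klee, V.; and Minty, G. J. 1972. How good is the simplex algorithm? In *Inequalities III.* Academic Press.
- Mairal, J.; and Yu, B. 2012. Complexity analysis of the Lasso regularization path. *ICML.*
- Murty, K. G. 1980. Computational complexity of parametric linear programming. *Math. Programming* 19.
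- Nesterov, Y.; and Nemirovski, A. 2008. Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.* 8.
- Nesterov, Y.; and Todd, M. J. 2002. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.* 2.
- Podolskii, V. V. 2009. Perceptrons of large weight. *Probl. Inf. Transm.* 45.
- Rosenberg, I. G. 1975. Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.* 17.
- Schulman, J.; Levine, S.; Abbeel, P.; Jordan, M.; and Moritz, P. 2015. Trust region policy optimization. *ICML.*
- Sharon, G.; and Kuhnle, A. 2026. How inefficient is natural gradient descent? From exact optimality to $\Theta(\sqrt{\log d})$ divergence. arXiv:2610.07228.
- Štefankovič, D.; Vempala, S.; and Vigoda, E. 2009. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM* 56.
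- Straszak, D.; and Vishnoi, N. K. 2019. Maximum entropy distributions: bit complexity and stability. *COLT.* arXiv:1711.02036.
- Telgarsky, M. 2016. Benefits of depth in neural networks. *COLT.*
- Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
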